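\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sec}{\mathbb{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
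\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Data-driven Fourier approximation of Koopman generators with additive noise: The observation time needed for spectral convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time scales of a diffusion are determined by the eigenvalues of its Koopman generator, which \emph{generator extended dynamic mode decomposition} (gEDMD) estimates from short trajectories. We determine how much data this requires as the dictionary grows. We consider diffusions on the $d$-dimensional torus with an arbitrary smooth drift and a known, constant, invertible diffusion matrix. The dictionary consists of $N$ Fourier modes. The drift is estimated from $M\gg N\log^2N$ independent trajectories of length $\tau\to0$ with uniformly distributed starting points. For $d\ge3$, we prove that the total observation time $T=M\tau$ has a threshold of order $N^{1-2/d}\log N$. Above a constant multiple of this value, the eigenvalues and eigenspaces of the unregularised estimator converge in every right half-plane, no spurious eigenvalues occur there, and its semigroup converges in norm, uniformly over times $t\ge1$. Below a smaller multiple, the estimator has, with probability tending to one, an eigenvalue whose real part tends to $+\infty$. For $d=2$, the two statements hold above order $\log^2N$ and below order $\log N$, respectively. The estimated generator itself converges on fixed non-constant trigonometric polynomials only if $T\gg N$. Its spectrum is therefore correct in a wide regime in which the operator diverges.
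\end{abstract}

\section{Introduction}

The relaxation rates, metastable sets and invariant law of a stochastic differential equation are encoded in the leading eigenpairs of its Koopman generator $\Ll$. \emph{Generator extended dynamic mode decomposition} (gEDMD) \cite{Klus}, the continuous-time counterpart of EDMD \cite{WKR}, builds a least-squares approximation $\wh\Ll$ of $\Ll$ from $N$ basis functions and $M$ sample points. If the drift is unknown, its value at each point is replaced by the Kramers--Moyal quotient of a trajectory of length $\tau$. This quotient has variance of order $1/\tau$, so the relevant measure of the amount of data is the \emph{total observation time} $T=M\tau$.

Iterated limits in $M$ and $N$ were studied in \cite{KM}, and finite-data bounds are given in, for example, \cite{Nuske,Fassler}. Llamazares-Elias, Llamazares-Elias, Latz and Klus \cite{LLLK} treat the joint limit for general operators and allow noisy evaluations. They bound the distance from the estimator to the Galerkin projection, and they obtain weak convergence of eigenpairs along subsequences if the limit is non-zero. They also observe numerically that their bounds grow too quickly with $N$, and that eigenvalues converge at a rate for which they have no proof. Spectral rates are known for regularised kernel estimators \cite{Kostic23,Kostic24}, and Wormell \cite{Wormell} bounds the sampling error of eigenvalues for a fixed dictionary. Closest to our question is the work of Mou \cite{Mou} on the resolvent equation of an elliptic diffusion observed along one trajectory. It allows general coefficients and dictionaries, and it requires an observation time of order at least $N\log N$.

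A time of order $N$ looks unavoidable, since the estimator depends on that many Fourier coefficients of the estimated drift. We show that the spectrum needs much less, and we identify how much. We work throughout on a torus of dimension $d\ge2$, with a smooth drift, a known constant invertible diffusion matrix, a Fourier dictionary and independent uniform starting points. Neither reversibility nor sampling from the invariant law is assumed. Limits are taken with $N\to\infty$, $\tau\to0$ and $M\gg N\log^2N$. The results are the following.
\begin{enumerate}\setlength{\itemsep}{0ex}
\item \textbf{Divergence of the operator:} On a fixed non-constant trigonometric polynomial, the sampling noise causes an error of order $\sqrt{N/T}$ (Proposition~\ref{divergence}). No argument based on convergence of $\wh\Ll$ can therefore reach $T\lesssim N$.
\item \textbf{Spectral convergence:} Let $T\ge CN^{1-2/d}\log N$ if $d\ge3$, and $T\ge C\log^2N$ if $d=2$. Then eigenvalues and spectral projections converge in every right half-plane, without spurious eigenvalues, and the semigroup converges uniformly over $t\ge1$ (Theorem~\ref{joint}).
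\item \textbf{Error bounds:} We give non-asymptotic bounds for the resolvent, the spectral projections, the semigroup and simple eigenvalues (Theorems~\ref{resolvent} and \ref{spectral}).
\item \textbf{Sharpness:} If $T\le cN^{1-2/d}\log N$, then with probability tending to one $\wh\Ll$ has an eigenvalue whose real part is at least of order $N^{2/d}$ (Theorem~\ref{unstable}). For $d\ge3$ this fixes the threshold up to a constant factor. For $d=2$ a factor $\log N$ remains.
\end{enumerate}

Section~\ref{framework} introduces the estimator. Section~\ref{noise} contains the main estimate, Section~\ref{limit} deduces convergence, and Section~\ref{pollution} proves instability. Section~\ref{conclusion} lists what remains open.

The idea is to regard $\wh\Ll$ as the generator of a diffusion in a random environment formed by the sampling noise, which averages out on large scales. For small isotropic environments in $d\ge3$, such averaging was proved by multiscale methods in \cite{BK,SZ}, and the use of symmetry to cancel the effective drift comes from those works. Their theorems do not apply here, because $\wh\Ll$ does not generate a Markov process. We use concentration of a single resolvent instead, as Black, Drogin and Hern\'andez \cite{BDH} do for the Anderson model. We combine it with a continuity argument of the kind used for local laws \cite{EY} and with the matrix Efron--Stein inequality of \cite{PMT}. The instability proof uses the second moment method for undetectable signals \cite{IS}, and the link between stable feedback gains and omitted values of a transfer function \cite{Tannenbaum}.

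\section{A framework for recovering generators from short trajectories}\label{framework}

This section defines the estimator and shows when it converges on fixed observables.

\subsection{Notation}

Let $d\ge2$, $\X=(\R/2\pi\Z)^d$, let $\mu$ be the uniform probability measure on $\X$, and put $\Ff=L^2(\X,\mu)$. We write $H^r$ for the Sobolev spaces, $\|\cdot\|$ for the $L^2$ norm and the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the adjoint and $\preceq$ for the semidefinite order. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and the coefficients of \eqref{SDE}.

For $K\in\mathbb N$, the dictionary consists of the functions $e_k(x)=e^{ik\cdot x}$ with $k\in\Lambda:=\{k\in\Z^d:|k|_\infty\le K\}$. Its size is $N=(2K+1)^d$, its span is $\Ff_N$, and $\Pp$ is the orthogonal projection onto $\Ff_N$. We set
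\begin{equation}\label{S}
S:=\sum_{k\in\Lambda}\frac1{1+|k|^2}\asymp
\begin{cases}N^{1-2/d},&d\ge3,\\ \log N,&d=2,\end{cases}
\qquad\text{so that}\qquad N\lesssim K^2S\lesssim N\log N .
\end{equation}
Note that $1\le S\le N$. A trace of this type also appears in the variance term of \cite{Mou}.

Products of two elements of $\Ff_N$ lie in $\Ee:=\operatorname{span}\{e_k:k\in\Lambda'\}$, where $\Lambda':=\{k:|k|_\infty\le2K\}$. Let $\kappa_x\in\Ee$ be the reproducing kernel, so that $\kappa_x^\dagger f=f(x)$ for $f\in\Ee$. It is real-valued and satisfies
\begin{equation}\label{kernel}
\|\kappa_x\|^2\lesssim N,\qquad \|\Pp\kappa_x\|^2=N,\qquad \int\kappa_x\kappa_x^\dagger\,d\mu(x)=I .
\end{equation}
On vector-valued functions, $\kappa_x^\dagger$ acts componentwise.

\subsection{The dynamical system and its generator}

We consider
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\sigma\,dW_t,
\end{equation}
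where $b\in C^\infty(\X,\R^d)$ and $\sigma$ is a constant invertible matrix. With $\Sigma=\sigma\sigma^\top$, the Koopman generator is
\[
\Ll=\Ll_0+\Bb,\qquad \Ll_0=\tfrac12\tr(\Sigma\nabla^2),\qquad \Bb=b\cdot\nabla,
\]
with domain $H^2$. It has compact resolvent and generates an analytic semigroup. The eigenfunctions of $\Ll$ and $\Ll^\dagger$ are smooth. The eigenvalue $0$ is simple, and all other eigenvalues have negative real part.

\subsection{Mathematical framework}

Let $x_1,\dots,x_M$ be independent samples from $\mu$, where $M\ge2$. From each we run a solution $X^m$ of \eqref{SDE}, lifted to $\R^d$ and driven by an independent Brownian motion $W^m$. The Kramers--Moyal estimate of $b(x_m)$ is
\[
\tilde b_m:=\frac{X^m_\tau-X^m_0}{\tau}=\tau^{-1/2}\zeta_m+\bar b_m,\qquad
\zeta_m:=\tau^{-1/2}\sigma W^m_\tau,\qquad \bar b_m:=\frac1\tau\int_0^\tau b(X^m_t)\,dt .
\]
The $\zeta_m$ are centred Gaussian vectors with covariance $\Sigma$, independent of the starting points. We write $T:=M\tau$.

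For $\psi\in\Ff_N$, gEDMD defines $\wh\Ll\psi\in\Ff_N$ as the least-squares fit of the noisy evaluations $\Ll_0\psi(x_m)+\tilde b_m\cdot\nabla\psi(x_m)$, of minimal norm if the fit is not unique. Define the Gram, noise and drift operators on $\Ff_N$ by
\begin{gather*}
\wh\Gg\psi:=\frac1M\sum_m\psi(x_m)\Pp\kappa_{x_m},\\
\wh\Nn\psi:=\frac1{M\sqrt\tau}\sum_m\zeta_m\cdot\nabla\psi(x_m)\,\Pp\kappa_{x_m},\qquad
\wh\Bb\psi:=\frac1M\sum_m\bar b_m\cdot\nabla\psi(x_m)\,\Pp\kappa_{x_m}.
\end{gather*}
Since $\Ll_0$ preserves $\Ff_N$, we have
\begin{equation}\label{estimator}
\wh\Ll=\Ll_0+\wh\Gg^{-1}(\wh\Nn+\wh\Bb)
\end{equation}
whenever $\wh\Gg$ is invertible. We denote the Gram operator on $\Ee$ by $\wh\Gg':=M^{-1}\sum_m\kappa_{x_m}\kappa_{x_m}^\dagger$.

The first assumption below describes the joint limit. The second is used for non-asymptotic bounds.

\begin{assumption}[Joint limit]\label{A1}
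$M$ and $\tau$ depend on $K$. As $K\to\infty$, we have $\tau\to0$ and $M/(N\log^2N)\to\infty$.
\end{assumption}

\begin{assumption}[Accuracy $\eps$]\label{A2}
The number $\eps\in(0,\eps_0]$ satisfies
\[
T\ge\eps^{-2}S\log N,\qquad \frac{M}{\log M}\ge\eps^{-2}N\log N,\qquad \tau\le\eps^2,\qquad K\ge\eps^{-1}.
\]
Here $\eps_0>0$ is a small constant, depending only on $d,b,\sigma$, that is fixed in Sections~\ref{noise} and \ref{limit}.
\end{assumption}

The operators $\wh\Gg$ and $\wh\Bb$ can be handled by Bernstein's inequality, as in \cite{LLLK}.

\begin{lemma}[Error estimate for $\wh\Gg$ and $\wh\Bb$]\label{bernstein}
Let $M\ge N\log N$ and $\delta:=\sqrt{N\log N/M}+\tau$. With probability at least $1-C/N$,
\[
\|\wh\Gg-I\|\le\|\wh\Gg'-I\|\lesssim\delta,\qquad
\|(\wh\Bb-\Pp\Bb)\psi\|\lesssim\delta\|\psi\|_{H^1}\quad\text{for all }\psi\in\Ff_N .
\]
\end{lemma}

\begin{proof}
We have $\wh\Bb=\sum_j\big(M^{-1}\sum_m\bar b_{m,j}\Pp\kappa_{x_m}\kappa_{x_m}^\dagger\Pp\big)\partial_j$. Each bracket, like $\wh\Gg'$, is a sum of independent Hermitian matrices. By \eqref{kernel}, the norm of each summand and the matrix variance of the sum are $O(N/M)$. Theorem~\ref{tools}(a) bounds the deviations from the means by $C\sqrt{N\log N/M}$. The mean of $\wh\Gg'$ is $I$. The mean of the $j$-th bracket is the compression of multiplication by $\E[\bar b_{m,j}\mid x_m=\cdot\,]$, which equals $b_j+O(\tau)$ uniformly by It\^o's formula.
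\end{proof}

The noise operator, in contrast, is large unless $T\gg N$.

\begin{proposition}[Error on a fixed observable]\label{divergence}
Let Assumption~\ref{A1} hold and let $\psi$ be a non-constant trigonometric polynomial. Then, with $o(1)$ denoting terms that tend to zero in probability,
\[
\|\wh\Ll\psi-\Ll\psi\|=(1+o(1))\sqrt{N/T}\,\|\sigma^\top\nabla\psi\|+o(1).
\]
In particular, $\wh\Ll\psi\to\Ll\psi$ in probability if and only if $T/N\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{estimator} and Lemma~\ref{bernstein}, the left-hand side is $(1+o(1))\|\wh\Nn\psi\|+o(1)$. Given the starting points, $\wh\Nn\psi$ is a centred Gaussian vector. Its covariance has trace $(N/T)M^{-1}\sum_m|\sigma^\top\nabla\psi(x_m)|^2$ and norm at most $C_\psi\|\wh\Gg\|/T$. The conditional variance of $(T/N)\|\wh\Nn\psi\|^2$ is therefore at most $C_\psi\|\wh\Gg\|/N$. The claim follows from the law of large numbers.
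\end{proof}

\section{The sampling noise as a random environment}\label{noise}

Throughout this section, Assumption~\ref{A2} holds and $v:=\eps^2/\log N$. For $r\ge1$, let
\[
\Sec_r:=\{z\in\C:|z|\ge r,\ |\arg z|\le3\pi/4\}.
\]
For $z\in\Sec_1$, we compare
\[
\wh\Qq_0(z):=\big(\wh\Gg(z-\Ll_0)-\wh\Nn\big)^{-1}\Pp\qquad\text{with}\qquad\Qq_0(z):=(z-\Ll_0)^{-1}.
\]
Since $\wh\Nn\Pp\Qq_0$ may have large norm, a Neumann series cannot be bounded term by term. We instead collect several quantities built from $\wh\Qq_0$ in one matrix $\bm F$. We show that if $\bm F$ is bounded by a small constant, then it depends only weakly on each trajectory. Concentration then improves the bound to $O(\eps)$.

\subsection{A factorisation of the resolvent}

By symmetry, we can write $\zeta_m=\iota_m\zeta^0_m$, where the $\iota_m$ are uniform signs and all $x_m,\iota_m,\zeta_m^0$ are independent. With probability at least $1-C/M$,
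\[
\max_m|\zeta_m^0|^2\lesssim\log M,\qquad M^{-1}\sum_m|\zeta^0_m|^2\lesssim1 .
\]
We condition on such values of the $\zeta^0_m$. The remaining randomness consists of the independent pairs $Z_m=(x_m,\iota_m)$. Put
\[
\eta_m:=(-K,\tau^{-1/2}\zeta_m)\in\R^{1+d},\qquad w_m:=\frac{|\eta_m|^2}{M(K^2+\tau^{-1})},
\]
with components numbered $0,\dots,d$. The weights $w_m$ are now deterministic. Assumption~\ref{A2} and \eqref{S} give $S(K^2/M+1/T)\lesssim v$ and $N\log M/M\le v$. Hence
\begin{equation}\label{sizes}
\sum_mw_m\lesssim1,\qquad Nw_m\lesssim v,\qquad
\frac{|\eta_m|^2}{M^2}\lesssim\frac{v\,w_m}{S}\lesssim\frac{v^2}{SN}.
\end{equation}

Define $\Vv\colon\Ee^{1+d}\to\Ee$ and the Fourier multiplier $\Gamma\colon\Ee\to\Ee^{1+d}$, with symbol $\Gamma_q$, by
\[
\Vv f:=\frac1M\sum_m\kappa_{x_m}\eta_m^\top f(x_m)+Kf_0,\qquad
\Gamma_q:=\bm 1_\Lambda(q)\Big(\frac1K,\ \frac{iq}{z+\frac12q^\top\Sigma q}\Big).
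\]
The zeroth component of $\Vv$ is $-K(\wh\Gg'-I)$. Thus, on $\Ff_N$,
\[
\Pp(I-\Vv\Gamma)(z-\Ll_0)=\wh\Gg(z-\Ll_0)-\wh\Nn .
\]
Whenever $I-\Vv\Gamma$ is invertible, we set
\[
\Uu:=(I-\Vv\Gamma)^{-1},\qquad\Tt:=\Uu\Vv,\qquad\Ww:=I+\Gamma\Tt,\qquad\Rr:=\Gamma\Uu .
\]
Then
\begin{equation}\label{identities}
\Uu=I+\Tt\Gamma,\qquad\Tt=\Vv\Ww,\qquad\Rr=\Ww\Gamma,\qquad\wh\Qq_0=\Qq_0\Pp\Uu\Pp .
\end{equation}
The last identity holds because $\Gamma=\Gamma\Pp$ makes $I-\Vv\Gamma$ block triangular.

Subscripts $k,l\in\Lambda'$ denote matrix entries in the Fourier basis. For instance, $\Tt_{kl}$ is a row vector with components $\Tt^j_{kl}=e_k^\dagger\Tt e_l^j$, where $e_l^j\in\Ee^{1+d}$ has $e_l$ in component $j$ and zeros elsewhere. A superscript $\circ$ means that the entries with $k=l$ are replaced by zero.

Until Proposition~\ref{core}, we fix $z\in\Sec_1$ with $|z|\le K^2$. Since $|z+\frac12q^\top\Sigma q|\gtrsim|z|+|q|^2$,
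\begin{equation}\label{symbol}
|\Gamma_q|\lesssim(|z|+|q|^2)^{-1/2},\qquad\sum_q|\Gamma_q|^2\lesssim S,\qquad
\sum_{q\in\Z^d}|\Gamma_{k+q}-\Gamma_q|\lesssim|k|S .
\end{equation}
It suffices to check the last bound for a coordinate vector $k$. Terms with $q,k+q\in\Lambda$ are then $O((1+|q|^2)^{-1})$. There are $O(K^{d-1})$ other non-zero terms, each of size $O(1/K)$.

The next identity expresses differences of diagonal entries of $\Tt$ through off-diagonal ones, apart from one term. In physics it would be called a Ward identity.

\begin{lemma}[Shift identity]\label{ward}
If $\Uu$ exists and $|k|_\infty\le K/2$, then
\[
\Tt_{kk}-\Tt_{00}=\sum_{q\in\Lambda\cup(\Lambda-k)}\Tt_{k,k+q}(\Gamma_{k+q}-\Gamma_q)\Tt_{q0}.
\]
\end{lemma}

\begin{proof}
Restrict all matrices to the index set $\Lambda\cup(\Lambda-k)$. This set and its translate by $k$ both contain $\Lambda$ and lie in $\Lambda'$. Put $\tilde\Tt_{pq}=\Tt_{k+p,k+q}$ and $\tilde\Gamma_q=\Gamma_{k+q}$. The entry $\Vv_{pq}$ depends only on $p-q$, so \eqref{identities} gives
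\[
\tilde\Tt=(I+\tilde\Tt\tilde\Gamma)\Vv,\qquad\Tt=\Vv(I+\Gamma\Tt).
\]
Hence $\tilde\Tt(I+\Gamma\Tt)=(I+\tilde\Tt\tilde\Gamma)\Tt$, that is, $\tilde\Tt-\Tt=\tilde\Tt(\tilde\Gamma-\Gamma)\Tt$. Take the $(0,0)$ entry.
\end{proof}

\subsection{A bound that improves itself}

Let $\mathbb G\subset\X$ be the uniform grid through the origin with $16dK$ points in each direction. The grid average of $e_q$ vanishes for $0<|q|_\infty\le4K$. By Bernstein's inequality for derivatives, a trigonometric polynomial with frequencies in $\Lambda'$ and values in a normed space is bounded on $\X$ by twice its maximum on $\mathbb G$.

Call a pair $(l,j)$ \emph{admissible} if $j\ge1$ or $|l|_\infty>K/2$. Consider the following scalars and matrices, which we call \emph{blocks}. Here $k,l\in\Lambda'$ and $y\in\mathbb G$.
\begin{enumerate}[label=(B\arabic*),leftmargin=3.5em]\setlength{\itemsep}{0ex}
\item $S^{1/2}\Tt^j_{kl}$ for $k\ne l$ and admissible $(l,j)$, and $S^{1/2}\Tt^j_{00}$ for $j\ge1$;
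\item $e_k^\dagger\Uu^\circ\kappa_y$;
\item $S^{-1/2}\Rr^\circ\kappa_y$ and $S^{-1/2}\kappa_y^\dagger\Rr^\circ$;
\item $|z|^{1/2}\Rr^\circ$;
\item $\Vv/K$;
\item $\sum_mw_m(\kappa_{x_m}\kappa_{x_m}^\dagger-I)$.
\end{enumerate}
Let $\bm F$ be the direct sum of the Hermitian matrices $\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$ over all blocks $B$. Its dimension is $O(N^2)$, its spectrum is symmetric about zero, and $\|\bm F\|$ is the largest norm of a block. We put $\|\bm F\|=\infty$ if $\Uu$ does not exist.

\begin{lemma}[A priori bounds]\label{apriori}
There is a constant $\theta_0\in(0,1)$ such that $\|\bm F\|\le\theta\le\theta_0$ implies the following.
\begin{enumerate}[label=(\alph*)]\setlength{\itemsep}{0ex}
\item $|\Tt^j_{kk}|\lesssim\theta S^{-1/2}+\theta^2|k|$ for $j\ge1$ and $|k|_\infty\le K/2$.
\item $\|e_k^\dagger(\Uu-I)\|\lesssim\theta$ for all $k$, and $\|\Rr-\Gamma\|\lesssim\theta|z|^{-1/2}$.
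\item For all $x\in\X$, all $k$ and all admissible $(l,j)$,
\[
|e_k^\dagger\Uu\kappa_x|\lesssim1,\qquad\|\Rr\kappa_x\|+\|\kappa_x^\dagger\Rr\|\lesssim S^{1/2},\qquad\|\Ww e_l^j\|\lesssim1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We apply Lemma~\ref{ward}. The zeroth component of $\Gamma_{k+q}-\Gamma_q$ vanishes unless exactly one of $q$ and $k+q$ lies in $\Lambda$, and in that case $|k+q|_\infty>K/2$. So only admissible components of $\Tt_{k,k+q}$ occur. For $j\ge1$, the term $q=0$ is at most $C\theta\max_{i\ge1}|\Tt^i_{kk}|$ and can be absorbed into the left-hand side. This gives
\begin{equation}\label{wardbound}
\max_{j\ge1}|\Tt^j_{kk}|\le2\sum_{j\ge1}\Big(|\Tt^j_{00}|+\sum_{q\ne0}|\Tt_{k,k+q}(\Gamma_{k+q}-\Gamma_q)|\,|\Tt^j_{q0}|\Big).
\end{equation}
Every entry of $\Tt$ that occurs on the right is at most $\theta S^{-1/2}$ by (B1). Now use \eqref{symbol}.

(b) By (B2) and \eqref{kernel}, $\|e_k^\dagger\Uu^\circ\|\le2\theta$. From $\Tt=\Uu\Vv$ and (B5),
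\begin{equation}\label{crude}
|\Tt_{kk}|\le(|\Uu_{kk}|+2\theta)\,\theta K .
\end{equation}
We have $\Uu_{kk}-1=\Tt_{kk}\Gamma_k$. For the zeroth component of this product, and for all components if $|k|_\infty>K/2$, we use \eqref{crude}, since the corresponding components of $\Gamma_k$ are $O(1/K)$. For the others we use (a) and \eqref{symbol}. We obtain $|\Uu_{kk}-1|\lesssim\theta(1+|\Uu_{kk}|)$, and so $|\Uu_{kk}-1|\lesssim\theta$ if $\theta_0$ is small. The diagonal entries of $\Rr$ are $\Gamma_k\Uu_{kk}$. The bound on $\Rr-\Gamma$ therefore follows from (B4) and \eqref{symbol}.

(c) In the first two bounds, the off-diagonal parts are controlled by (B2) and (B3), and the diagonal parts by (b) and \eqref{symbol}. For the third,
\[
\|\Gamma\Tt e_l^j\|^2\le\frac{\theta^2}S\sum_{k\ne l}|\Gamma_k|^2+|\Gamma_l|^2|\Tt^j_{ll}|^2\lesssim\theta^2 .
\]
Here we used (a) if $|l|_\infty\le K/2$, and \eqref{crude} otherwise.
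\end{proof}

Let $\bm\Delta_m$ be the change in $\bm F$ when $Z_m$ is replaced by $Z'_m=(x'_m,\iota'_m)$. We write $\E'$ for the average over an independent copy $Z_m'$.

\begin{lemma}[Replacing one trajectory]\label{increments}
Let $\|\bm F\|\le\theta_0$. Then $\bm\Delta_m$ is defined for every $m$ and every value of $Z_m'$, and
\[
\|\bm\Delta_m\|\lesssim v,\qquad\Big\|\sum_m\E'\bm\Delta_m^2\Big\|\lesssim v .
\]
\end{lemma}

\begin{proof}
Put $y_1=x_m'$, $y_2=x_m$, $a_1=\eta_m'/M$ and $a_2=-\eta_m/M$. Then $\Vv$ changes by $\sum_{i=1}^2\kappa_{y_i}a_i^\top\kappa_{y_i}^\dagger$. The $2\times2$ matrix $\bm A$ with entries $a_i^\top\kappa_{y_i}^\dagger\Rr\kappa_{y_j}$ is $O(v)$ by \eqref{sizes} and Lemma~\ref{apriori}(c). So $(c_{ij}):=(I-\bm A)^{-1}$ exists and has norm at most $2$ if $\eps_0$ is small. By the Woodbury formula, the new $\Uu$ exists and $\Tt$ changes by $\sum_{i,j}c_{ij}\,\Uu\kappa_{y_i}a_j^\top\kappa_{y_j}^\dagger\Ww$.

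We first omit the superscript $\circ$ in (B2)--(B4) and allow any $y\in\X$. By \eqref{identities}, each block in (B1)--(B5) then changes by
\[
D_m=\sum_{i,j}c_{ij}\,\bm X\kappa_{y_i}a_j^\top\kappa_{y_j}^\dagger\bm Y,
\]
with $(c_{ij})$ replaced by the identity for (B5), and with the following factors:
\[
\begin{array}{c|cccccc}
&\text{(B1)}&\text{(B2)}&\text{(B3), first}&\text{(B3), second}&\text{(B4)}&\text{(B5)}\\\hline
\bm X&S^{1/2}e_k^\dagger\Uu&e_k^\dagger\Uu&S^{-1/2}\Rr&\kappa_y^\dagger\Rr&|z|^{1/2}\Rr&I/K\\
\bm Y&\Ww e_l^j&\Rr\kappa_y&\Rr\kappa_y&S^{-1/2}\Rr&\Rr&I
\end{array}
\]
Write $\|\bm X\|_*=\sup_x\|\bm X\kappa_x\|$ and $\|\bm Y\|_*=\sup_x\|\kappa_x^\dagger\bm Y\|$. By (B6), \eqref{kernel} and \eqref{sizes},
\begin{equation}\label{weighted}
\sum_mw_m\,\E'\sum_{i=1}^2\kappa_{y_i}\kappa_{y_i}^\dagger\preceq CI .
\end{equation}
Together with $|a_i|^2\lesssim vw_m/S$, this yields
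\begin{equation}\label{variances}
\sum_m\E'D_m^\dagger D_m\preceq\frac{Cv}S\|\bm X\|_*^2\,\bm Y^\dagger\bm Y,\qquad
\sum_m\E'D_mD_m^\dagger\preceq\frac{Cv}S\|\bm Y\|_*^2\,\bm X\bm X^\dagger .
\end{equation}
The two left-hand sides have the same trace. We claim that both have norm $O(v)$.
\begin{itemize}\setlength{\itemsep}{0ex}
\item In the first three columns of the table, $\bm Y$ is a single vector, and Lemma~\ref{apriori} gives $\|\bm X\|_*\|\bm Y\|\lesssim S^{1/2}$. The common trace is therefore $O(v)$.
\item In the fourth column, $\bm X$ has $d+1$ rows and $\|\bm X\|\|\bm Y\|_*\lesssim S^{1/2}$. Again the common trace is $O(v)$.
\item In the last two columns, both $\|\bm X\|_*\|\bm Y\|$ and $\|\bm X\|\|\bm Y\|_*$ are $O(S^{1/2})$, because $\|\Rr\|\lesssim|z|^{-1/2}$ and $N\lesssim K^2S$. We use both inequalities in \eqref{variances}.
\end{itemize}
Since $\|\cdot\|_*\lesssim N^{1/2}\|\cdot\|$, we also have $\|\bm X\|_*\|\bm Y\|_*\lesssim(SN)^{1/2}$ in every column. So $\|D_m\|\lesssim v$ by \eqref{sizes}.

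The diagonal part of an operator is the average of its conjugates by translations. The bounds above hold for all $y\in\X$, and hence for all these conjugates. By the triangle inequality, restoring the superscript $\circ$ changes only the constants.

Finally, (B6) changes by $w_m(\kappa_{y_1}\kappa_{y_1}^\dagger-\kappa_{y_2}\kappa_{y_2}^\dagger)$. This matrix has norm $O(Nw_m)=O(v)$, and its square is at most $Cvw_m\sum_i\kappa_{y_i}\kappa_{y_i}^\dagger$. We conclude with \eqref{weighted}.
\end{proof}

\begin{lemma}[Symmetry]\label{symmetry}
Let $\phi$ be a bounded measurable function of the eigenvalues of $\bm F$ that vanishes when $\|\bm F\|>1$. Then $\E[\phi\bm F]=0$.
\end{lemma}

\begin{proof}
The law of $(Z_m)_m$ is invariant under a common translation $x_m\mapsto x_m+h$ with $h\in\mathbb G$. It is also invariant under the reflection $(x_m,\iota_m)\mapsto(-x_m,-\iota_m)$.

The translation multiplies the $(k,l)$ entries of $\Vv,\Uu,\Tt,\Rr$ and (B6) by $e^{-i(k-l)\cdot h}$. For the reflection, let $J=\operatorname{diag}(1,-I_d)$, so that $\Gamma_{-q}=J\Gamma_q$. It replaces the $(k,l)$ entries of $\Vv,\Uu,\Tt,\Rr$ by $\Vv_{-k,-l}J$, $\Uu_{-k,-l}$, $\Tt_{-k,-l}J$ and $J\Rr_{-k,-l}$, and it acts on (B6) as on $\Uu$. Both maps thus permute the blocks up to unitary factors, and they leave $\phi$ unchanged.

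Averaging over $h$ annihilates every entry with $k\ne l$. The diagonal of (B6) is zero, and so is $\Vv^0_{kk}$. The only remaining entries are $\Tt^j_{00}$ and $\Vv^j_{kk}$ with $j\ge1$, and these change sign under the reflection.
\end{proof}

We can now prove the main estimate. Probabilities in its statement are unconditional.

\begin{proposition}[Resolvent without drift]\label{core}
Let Assumption~\ref{A2} hold.
\begin{enumerate}[label=(\alph*)]\setlength{\itemsep}{0ex}
\item For each $z\in\Sec_1$ with $|z|\le K^2$, we have $\|\bm F\|\le C\eps\le\theta_0$ with probability at least $1-C/N$.
\item With probability at least $1-C/N$, the operator $\wh\Qq_0(z)$ exists for all $z\in\Sec_1$ and
\[
\|\wh\Qq_0(z)-\Qq_0(z)\Pp\|_{\Ff\to H^1}\lesssim\eps|z|^{-1/2}.
\]
\item If $\eps$ and $z\in\Sec_1$ are fixed and $K\to\infty$, then $\|\wh\Qq_0(z)-\Qq_0(z)\|\to0$ in probability.
\end{enumerate}
\end{proposition}

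\begin{proof}
(a) For $t\in[0,1]$, define $\bm F_t$ by replacing $\Vv,\eta_m,w_m$ with $t\Vv,t\eta_m,t^2w_m$. Then $\bm F_0=0$, and the preceding lemmas hold for $\bm F_t$ with the same constants. We apply Lemma~\ref{gap} with $\nu=Cv$ and $p=\lceil A\log N\rceil$, where $A$ is a large constant. The level $s=34\sqrt{p\nu}$ satisfies $\eps\le s\le C\sqrt A\,\eps$. Once $A$ is chosen, we take $\eps_0$ so small that $5s\le\theta_0$. Lemmas~\ref{increments} and \ref{symmetry} supply the hypotheses, and we obtain
\begin{equation}\label{band}
\PP[s\le\|\bm F_t\|\le2s]\lesssim N^{2-A},\qquad
\big\|\E\big[\bm 1_{\{\|\bm F_t\|\le2s\}}\bm F_t^2\big]\big\|\lesssim v .
\end{equation}

The operator $\Vv$ is centred, so $\E\|\Vv\|_F^2\lesssim N^2M^{-2}\sum_m|\eta_m|^2\lesssim N^2$. The event $E=\{\|\Vv\|\le N^2\}$ therefore has probability at least $1-CN^{-2}$. It does not depend on $z$.

As long as $\|\bm F_t\|\le\theta_0$, Lemma~\ref{apriori}(b) gives $\|\Uu_t\|\lesssim N^{1/2}$. So $I-t\Vv\Gamma$ cannot become singular before $\|\bm F_t\|$ reaches $\theta_0$. Moreover $\partial_t\Tt_t=\Uu_t\Vv\Ww_t$. On $E$ we thus have $\|\partial_t\bm F_t\|\le N^{C_1}$ whenever $\|\bm F_t\|\le\theta_0$, with $C_1$ independent of $A$.

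If $E$ occurs and $\|\bm F_1\|>2s$, it follows that $\|\bm F_t\|\in[s,2s]$ on a set of $t$ of measure at least $sN^{-C_1}\ge N^{-C_1-1}$. By Fubini's theorem, Markov's inequality and \eqref{band},
\begin{equation}\label{onez}
\PP\big[E\cap\{\|\bm F\|>2s\}\big]\lesssim N^{C_1+3-A}\le N^{-6}
\end{equation}
for $A\ge C_1+9$. Removing the conditioning costs $C/M$. This proves (a).

(b) The gradient of $\wh\Qq_0-\Qq_0\Pp$ consists of the last $d$ components of $(\Rr-\Gamma)\Pp$. Its zeroth Fourier coefficient is $z^{-1}e_0^\dagger(\Uu-I)\Pp$. So Lemma~\ref{apriori}(b) gives the claimed bound at every $z$ with $|z|\le K^2$ at which $\|\bm F\|\le2s$.

By \eqref{onez}, this holds with probability at least $1-C/N$ at all $O(N^4)$ points of an $N^{-1}$-net of $\Sec_1\cap\{|z|\le K^2\}$. On this event, (B5) gives $\|\Vv\|\lesssim\eps K$ and $\|\wh\Gg\|\le2$. The identity
\[
\wh\Qq_0(z)=\wh\Qq_0(z')\big(I+(z-z')\wh\Gg\wh\Qq_0(z')\big)^{-1}
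\]
and the corresponding one for $\Qq_0$ extend the bound from a net point $z'$ to all $z$ with $|z-z'|\le N^{-1}\le\eps$. If $|z|>K^2$, then $\|\Gamma\|\lesssim1/K$, so $\|\Vv\Gamma\|\lesssim\eps$ and $\|\Uu-I\|\lesssim\eps$. We conclude with \eqref{identities} and $\|\Qq_0\|_{\Ff\to H^1}\lesssim|z|^{-1/2}$.

(c) Now $v\to0$. Fix $k$, and restrict all expectations to the event $\{\|\bm F\|\le2s\}$, whose probability tends to one. By \eqref{band}, each scalar block has second moment $O(v)$, and so does $\|\Vv e_k^0\|/K$. This has three consequences.
\begin{itemize}\setlength{\itemsep}{0ex}
\item $\|e_k^\dagger\Uu^\circ\|^2$ is the grid average of $|e_k^\dagger\Uu^\circ\kappa_y|^2$, so it has mean $O(v)$.
\item For $j\ge1$, $|\Tt^j_{kk}|$ has mean $O(\sqrt v+|k|v)$, by \eqref{wardbound}, \eqref{symbol} and the Cauchy--Schwarz inequality.
\item $|\Tt^0_{kk}|/K\lesssim\|\Vv e_k^0\|/K$ has mean $O(\sqrt v)$.
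\end{itemize}
Hence $\|e_k^\dagger(\Uu-I)\|\to0$ in probability. So every fixed row of $\wh\Qq_0-\Qq_0\Pp$ tends to zero. By (b), the rows with $|k|>R$ together have operator norm $O(1/R)$. Since $R$ is arbitrary and $\|\Qq_0(I-\Pp)\|\to0$, the claim follows.
\end{proof}

\section{Spectral convergence in the joint limit}\label{limit}

We now restore the drift, which is a perturbation of lower order. Write
\[
\wh\Qq(z):=(z-\wh\Ll)^{-1}\Pp,\qquad\Qq(z):=(z-\Ll)^{-1}.
\]

\begin{theorem}[Error bound for the resolvent]\label{resolvent}
There is a constant $z_0\ge2$ with the following property. Under Assumption~\ref{A2}, with probability at least $1-C/N$, neither $\wh\Ll$ nor $\Ll$ has an eigenvalue in $\Sec_{z_0}$, and
\[
\|\wh\Qq(z)-\Qq(z)\|\le C\eps|z|^{-1/2}\qquad\text{for all }z\in\Sec_{z_0}.
\]
\end{theorem}

\begin{proof}
We work on the events of Lemma~\ref{bernstein} and Proposition~\ref{core}(b), and note that $\delta\lesssim\eps$. The operators $\wh\Bb\wh\Qq_0$ and $\Bb\Qq_0$ have norm $O(|z|^{-1/2})$ on $\Ff$. The same holds for $\Qq_0\Bb$ on $H^1$ and, since $\Bb f=\operatorname{div}(bf)-f\operatorname{div}b$, on $\Ff$. Choose $z_0$ such that these norms are at most $1/2$ on $\Sec_{z_0}$. We decrease $\eps_0$ so that $z_0\le\eps_0^{-2}\le K^2$ and $\wh\Gg$ is invertible.

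By \eqref{estimator} and a Neumann series, both resolvents exist, and
\[
\wh\Qq=\Yy\wh\Gg\Pp,\qquad\text{where}\quad\Yy:=\wh\Qq_0(I-\wh\Bb\wh\Qq_0)^{-1}=\Pp\Yy\Pp,\qquad\|\Yy\|_{\Ff\to H^1}\lesssim|z|^{-1/2}.
\]
We have $\Yy=\wh\Qq_0+\wh\Qq_0\wh\Bb\Yy$ and $\Qq=\Qq_0+\Qq_0\Bb\Qq$. With $\Dd:=\wh\Qq_0-\Qq_0$, subtraction gives
\begin{equation}\label{difference}
\begin{split}
\Yy-\Qq&=(I-\Qq_0\Bb)^{-1}\big[\Dd(I+\Bb\Yy)+\wh\Qq_0(\wh\Bb-\Pp\Bb)\Yy\big],\\
\wh\Qq-\Yy&=\Yy(\wh\Gg-I)\Pp .
\end{split}
\end{equation}
Therefore
\begin{equation}\label{transfer}
\|\wh\Qq-\Qq\|\lesssim\|\Dd\|+\delta|z|^{-1/2}.
\end{equation}
Finally, $\|\Qq_0(I-\Pp)\|\lesssim(|z|+K^2)^{-1}\le\eps|z|^{-1/2}$. So Proposition~\ref{core}(b) gives $\|\Dd\|\lesssim\eps|z|^{-1/2}$.
\end{proof}

The theorem covers an unbounded sector, so it also excludes spurious eigenvalues far from the origin. To state its consequences, fix $\omega>0$ such that no eigenvalue of $\Ll$ has real part $-\omega$. Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues of $\Ll$ in $\{\re z>-\omega\}$. Choose disjoint closed discs $D_i$ centred at $\lambda_i$ inside this half-plane. Let $\Pi_i$ and $\wh\Pi_i$ be the spectral projections obtained by integrating $\Qq/(2\pi i)$ and $\wh\Qq/(2\pi i)$ over $\partial D_i$.

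\begin{theorem}[Spectral error bounds]\label{spectral}
There are $\eps_1,C>0$, depending also on $\omega$ and the discs, such that under Assumption~\ref{A2} with $\eps\le\eps_1$ the following holds with probability at least $1-C/N$.
\begin{enumerate}[label=(\alph*)]\setlength{\itemsep}{0ex}
\item Every eigenvalue of $\wh\Ll$ with real part at least $-\omega$ lies in the interior of some $D_i$. Counted with algebraic multiplicity, $\wh\Ll$ and $\Ll$ have the same number of eigenvalues in $D_i$.
\item $\|\wh\Pi_i-\Pi_i\|\le C\eps$ for all $i$.
\item $\sup_{t\ge1}\|e^{t\wh\Ll}\Pp-e^{t\Ll}\|\le C\eps$.
\item If $\lambda_i$ is algebraically simple, the eigenvalue $\wh\lambda_i\in D_i$ of $\wh\Ll$ satisfies
\[
|\wh\lambda_i-\lambda_i|\le C\big(\eps S^{-1/2}+\eps^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\Qq$ and $\wh\Qq$ satisfy the resolvent identity $\Qq(z)=\Qq(z_0)(I+(z-z_0)\Qq(z_0))^{-1}$. Let $Z$ be a compact subset of the resolvent set of $\Ll$. If $\|\wh\Qq(z_0)-\Qq(z_0)\|$ is small enough, then $Z$ contains no eigenvalue of $\wh\Ll$ and
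\begin{equation}\label{compact}
\sup_{z\in Z}\|\wh\Qq(z)-\Qq(z)\|\le C_Z\|\wh\Qq(z_0)-\Qq(z_0)\|.
\end{equation}
The set $\{\re z\ge-\omega\}\setminus\Sec_{z_0}$ is bounded. Take for $Z$ its closure with the open discs removed, together with the circles $\partial D_i$. Theorem~\ref{resolvent} then gives (b) and the first claim in (a). The second claim holds because projections at distance less than one have the same rank.

For (c), choose $\omega'\in(0,1)$ such that $0$ is the only eigenvalue of $\Ll$ with real part at least $-\omega'$. We apply (a) and (b) with $\omega'$. As $\wh\Ll1=0$, the only eigenvalue of $\wh\Ll$ in that half-plane is exactly $0$, and it is simple. Let $\Pi,\wh\Pi$ be the corresponding projections, and put $\Omega=\{\re z<-\omega'\}\setminus\Sec_{z_0}$. The contour formula for analytic semigroups gives, for $t\ge1$,
\begin{equation}\label{semigroup}
\|e^{t\wh\Ll}\Pp-e^{t\Ll}\|\le\|\wh\Pi-\Pi\|+\int_{\partial\Omega}e^{\re z}\,\|\wh\Qq(z)-\Qq(z)\|\,|dz| .
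\end{equation}
The right-hand side is $O(\eps)$ by Theorem~\ref{resolvent} and \eqref{compact}.

For (d), put $z=z_0$ and $r=\eps S^{-1/2}+\eps^2$, and include the event of Proposition~\ref{core}(a). Let $u,u^*$ be right and left eigenfunctions for $\lambda_i$ with $\br{u,u^*}=1$. First-order perturbation theory for the bounded operator $\Qq$ \cite{Kato} gives
\[
(z_0-\wh\lambda_i)^{-1}-(z_0-\lambda_i)^{-1}=\br{(\wh\Qq-\Qq)u,u^*}+O(\eps^2).
\]
We have $\|\Dd\|_{\Ff\to H^1}\lesssim\eps$, so \eqref{difference} gives $\|\Yy-\Qq\|_{\Ff\to H^1}\lesssim\eps$. Substituting this back into \eqref{difference} shows that, up to $O(\eps^2)$ in norm, $\wh\Qq-\Qq$ equals
\[
(I-\Qq_0\Bb)^{-1}\big[\Dd(I+\Bb\Qq)+\Qq_0(\wh\Bb-\Pp\Bb)\Pp\Qq\big]+\Qq(\wh\Gg-I)\Pp .
\]
Note that $(I-\Qq_0\Bb)^{-1}=I+\Qq\Bb$. It thus suffices to bound
\[
\br{\Dd f,g},\qquad\br{(\wh\Bb-\Pp\Bb)\Pp f,g},\qquad\br{(\wh\Gg-I)\Pp f,g}
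\]
by $O(r)$, each for one fixed pair of smooth functions $f,g$.

By Hoeffding's inequality, with probability at least $1-C/N$, the last two expressions and all Fourier entries of $\wh\Gg-I$ are $O(\sqrt{\log N/M}+\tau)=O(r)$. For the first, we use $\Dd=\Qq_0\Pp(\Uu-I)\Pp-\Qq_0(I-\Pp)$. The entries of $\Uu$ are bounded and the Fourier coefficients of $f,g$ decay rapidly. So frequencies beyond $K/2$ contribute $O(K^{-2})=O(\eps^2)$. For $|k|_\infty,|l|_\infty\le K/2$, we have $(\Uu-I)_{kl}=\Tt_{kl}\Gamma_l$. By (B1) and Lemma~\ref{apriori}(a), $|\Tt^j_{kl}|\lesssim(1+|k|)r$ for $j\ge1$. By (B5) and Lemma~\ref{apriori}(b),
\[
\Tt^0_{kl}/K=-(\wh\Gg-I)_{kl}+e_k^\dagger(\Uu-I)\Vv e_l^0/K=O(r).
\]
Summing against the Fourier coefficients of $f$ and $g$ proves (d).
\end{proof}

If the condition on $T$ in Assumption~\ref{A2} holds with equality, the bound in (d) becomes
\[
C\Big(\sqrt{\frac{\log N}{T}}+\frac{S\log N}{T}\Big).
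\]
The term of order $T^{-1/2}$ depends only logarithmically on the dictionary. For convergence alone, it is not even necessary that $\eps\to0$.

\begin{theorem}[Convergence in the joint limit]\label{joint}
There is a constant $C_*$, depending only on $d,b,\sigma$, with the following property. Let Assumption~\ref{A1} hold and let $T\ge C_*S\log N$. Then, for every choice of $\omega$ and of the discs, statement (a) of Theorem~\ref{spectral} holds with probability tending to one, and
\[
\|\wh\Pi_i-\Pi_i\|\to0,\qquad\sup_{t\ge1}\|e^{t\wh\Ll}\Pp-e^{t\Ll}\|\to0\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Take $C_*=\eps_0^{-2}$. For large $K$, Assumption~\ref{A2} holds with $\eps=\eps_0$, so Theorem~\ref{resolvent} applies. Moreover $\delta\to0$. By \eqref{transfer} and Proposition~\ref{core}(c), $\|\wh\Qq(z_0)-\Qq(z_0)\|\to0$ in probability. The statements on eigenvalues and projections follow from \eqref{compact} as before. In \eqref{semigroup}, we use \eqref{compact} on a large bounded part of the contour. The rest of the integral is uniformly small by Theorem~\ref{resolvent}.
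\end{proof}

\begin{example}
Let $d=3$, $M\asymp N\log^3N$ and $T\asymp N^{1/3}\log^2N$. Then we can take $\eps^2\asymp1/\log N$, and each simple eigenvalue is recovered with error $O(1/\log N)$. For the same data, $\|\wh\Ll\psi-\Ll\psi\|$ grows like $N^{1/3}/\log N$ for every non-constant trigonometric polynomial $\psi$. For $d=2$, Theorem~\ref{joint} allows dictionaries as large as $\exp(c\sqrt T)$, provided the time $T$ is divided among $M\gg N\log^2N$ trajectories.\hfill$\triangle$
\end{example}

\section{Spectral pollution below the threshold}\label{pollution}

We now show that too little data creates unstable eigenvalues. Since $\wh\Ll$ is not normal, it is not enough to find an approximate eigenvector. We construct instead a family of modifications of the data with two properties. No member can be distinguished statistically from the original data. Yet among any fixed finite set of members, with high probability at most two give a stable operator.

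In this section, Assumption~\ref{A1} holds and
\begin{equation}\label{short}
T\le c_*N^{1-2/d}\log N
\end{equation}
for a small constant $c_*\le1$. In particular, $\tau\log N=T\log N/M\to0$. We restrict to starting points with $\|\wh\Gg'-I\|\le1/2$. By Lemma~\ref{bernstein}, this event has probability tending to one.

Let $\bm u$ be the first coordinate vector of $\R^d$. Let $y\sim\mu$ be independent of the data, and put $y_1=y$ and $y_2=y+\bm u/K$. For $\gamma\in[1,2]$ and a constant $c_0>0$, define
\[
\alpha:=\sqrt{\frac{c_0\log N}{NT}},\qquad p_y:=\kappa_{y_1}-\gamma\kappa_{y_2},\qquad
\xi_m:=\alpha\,\big((\wh\Gg')^{-1}p_y\big)(x_m)\in\R .
\]
The \emph{$\gamma$-modified data} are obtained by replacing each path $X^m_t$ by $X_t^m+t\xi_m\bm u$. This replaces $\tilde b_m$ by $\tilde b_m+\xi_m\bm u$.

\begin{lemma}[The modification is undetectable]\label{undetectable}
There is a constant $c_0>0$, independent of $c_*$, such that for each $\gamma\in[1,2]$ the total variation distance between the laws of the original and the $\gamma$-modified data tends to zero.
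\end{lemma}

\begin{proof}
Condition on the starting points. For fixed $y$, the $m$-th modified path solves \eqref{SDE} with the additional bounded drift
\[
h_m(t,x)=\xi_m\bm u+b(x-t\xi_m\bm u)-b(x)=\xi_m\bm u+O(\tau|\xi_m|).
\]
By Girsanov's theorem, the likelihood ratio $L_y$ of the modified paths is the stochastic exponential of $\sum_m\int\sigma^{-1}h_m\cdot dW^m$ at time $\tau$. Let primes refer to a second location $y'$. The product $L_yL_{y'}$ is a stochastic exponential of mean one multiplied by $\exp(\sum_m\int_0^\tau h_m^\top\Sigma^{-1}h'_m\,dt)$. Hence
\[
\E[L_yL_{y'}]\le\exp\Big(q(y,y')+C\tau^2\sum_m|\xi_m\xi'_m|\Big),
\]
where
\[
q(y,y'):=(\Sigma^{-1})_{11}\,\tau\sum_m\xi_m\xi_m'=(\Sigma^{-1})_{11}\frac{c_0\log N}N\br{(\wh\Gg')^{-1}p_y,p_{y'}} .
\]
Since $\|p_y\|^2\lesssim N$, we can fix $c_0$ so that $|q|\le\frac14\log N$. By the Cauchy--Schwarz inequality, the second term in the exponent is then $O(\tau\log N)$. By \eqref{kernel}, $\int|q(y,y')|^2d\mu(y')\lesssim(\log N)^2/N$.

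The likelihood ratio for a random location is $L=\int L_y\,d\mu(y)$. Using $e^q\le1+N^{1/4}|q|$, we get
\[
\E L^2\le e^{C\tau\log N}\big(1+CN^{-1/4}\log N\big)\to1 .
\]
As $\E L=1$, it follows that $\E|L-1|\to0$, uniformly in the starting points under consideration.
\end{proof}

The second ingredient is a statement about meromorphic functions on $\mathbb H:=\{\re z>1/2\}$.

\begin{lemma}[Omitted values]\label{omitted}
Let $D\subset\mathbb H$ be a disc and let $G\subset[1,2]$ be finite. There is $r>0$ with the following property. Suppose that $\Phi^0$ is holomorphic on $\mathbb H$ with $|\Phi^0(z)-z^2|\le|z|^2/100$, and that $\Phi$ is meromorphic on $\mathbb H$ with $\sup_D|\Phi-\Phi^0|\le r$. Then $\Phi$ omits at most two points of $G$.
\end{lemma}

\begin{proof}
Otherwise there are such pairs $\Phi_n,\Phi^0_n$ with $\sup_D|\Phi_n-\Phi_n^0|\to0$, where all $\Phi_n$ omit the same three points of $G$. By Montel's theorem, meromorphic functions omitting three fixed values form a normal family. The $\Phi^0_n$ are locally bounded. Along a subsequence, both sequences therefore converge locally uniformly in the spherical metric. The limits agree on $D$, and hence on $\mathbb H$.

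The common limit $\Phi_\infty$ is holomorphic with $|\Phi_\infty(z)-z^2|\le|z|^2/100$. Let $\gamma$ be one of the omitted points. On the circle $|z-\sqrt\gamma|=1/4$, we have $|z^2-\gamma|\ge7/16>|z|^2/100$. By Rouch\'e's theorem, $\Phi_\infty-\gamma$ has a zero inside this circle. By Hurwitz's theorem, so does $\Phi_n-\gamma$ for large $n$, which is a contradiction.
\end{proof}

\begin{theorem}[Instability]\label{unstable}
There is a constant $c_*>0$, depending only on $d,b,\sigma$, such that under Assumption~\ref{A1} and \eqref{short},
\[
\PP\big[\wh\Ll\text{ has an eigenvalue with real part at least }K^2\big]\to1 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the modified operator.} For $f\in\Ee$, the definition of $\xi_m$ gives
\[
\frac1M\sum_m\xi_mf(x_m)=\alpha\big(f(y_1)-\gamma f(y_2)\big).
\]
We apply this to products of two elements of $\Ff_N$. With $\varphi_i:=\Pp\kappa_{y_i}$ and $\ell_i\psi:=\partial_1\psi(y_i)$, the estimator built from the modified data is
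\[
\wh\Ll_\gamma=\wh\Ll+\alpha\,\wh\Gg^{-1}(\varphi_1\ell_1-\gamma\varphi_2\ell_2).
\]
Put $\chi:=\ell_1\varphi_2=\sum_{k\in\Lambda}k_1\sin(k_1/K)\asymp NK$, and
\[
\rho:=\alpha\chi\asymp K\sqrt{N\log N/T}\gtrsim K^2/\sqrt{c_*}\,.
\]
For small $c_*$ we have $\rho\ge2K^2$. Call an operator \emph{stable} if all its eigenvalues have real part at most $\rho/2$. It suffices to show that $\PP[\wh\Ll\text{ is stable}]\to0$.

Let $\Aa=\wh\Ll/\rho$, and let $\bm H(z)$ be the $2\times2$ matrix with entries $H_{ij}=\chi^{-1}\ell_i(z-\Aa)^{-1}\wh\Gg^{-1}\varphi_j$. The matrix determinant lemma gives
\[
\det(z-\wh\Ll_\gamma/\rho)=\det(z-\Aa)\big[(1-H_{11})-\gamma(\det\bm H-H_{22})\big].
\]
The left-hand side therefore equals $f(z)-\gamma g(z)$ for polynomials $f,g$ that do not depend on $\gamma$. Set
\[
\Phi:=\frac fg=\frac{1-H_{11}}{\det\bm H-H_{22}} .
\]
If $\wh\Ll_\gamma$ is stable, then $\Phi$ omits the value $\gamma$ on $\mathbb H$.

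\emph{Step 2: the size of the noise.} Write $\Aa=\Aa_0+\Aa_1$ with $\Aa_0=\Ll_0/\rho$. Then $\|\Aa_0\|\lesssim\sqrt{c_*}$, and we may assume $\|\Aa_0\|\le1$. We have
\[
\wh\Nn=\sum_j\Big(\frac1{M\sqrt\tau}\sum_m\zeta_{m,j}\Pp\kappa_{x_m}\kappa_{x_m}^\dagger\Pp\Big)\partial_j .
\]
Given the starting points, each bracket is a Gaussian series with matrix variance $O(N/T)$. By Theorem~\ref{tools}(a), $\|\wh\Nn\|\lesssim\rho$ with probability tending to one. Also $\E\|\wh\Nn\|_F^2\lesssim K^2N^2/T\asymp N\rho^2/\log N$. By Lemma~\ref{bernstein}, $\|\wh\Bb\|\lesssim K=o(\rho)$ with probability tending to one. Thus, for a constant $C_2$,
\begin{equation}\label{A1bounds}
\PP[\|\Aa_1\|\le C_2]\to1,\qquad N^{-1/2}\|\Aa_1\|_F\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: comparison at a typical location.} Define $\bm H^0$ and $\Phi^0$ as above, with $\Aa_0$ and $I$ in place of $\Aa$ and $\wh\Gg$. The symmetry $k\mapsto-k$ gives $H^0_{11}=H^0_{22}=0$ and
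\[
H^0_{12}=-H^0_{21}=\frac1\chi\sum_{k\in\Lambda}\frac{k_1\sin(k_1/K)}{z+k^\top\Sigma k/(2\rho)}=\frac{1+O(\sqrt{c_*})}{z}\qquad\text{on }\mathbb H,
\]
since the numerators are non-negative and sum to $\chi$. We fix $c_*$ so small that $\Phi^0=(H^0_{12})^{-2}$ satisfies $|\Phi^0(z)-z^2|\le|z|^2/100$ on $\mathbb H$.

Let $R=C_2+4$ and $D=\{|z-R|\le1\}$. Suppose that $\|\Aa_1\|\le C_2$. Then the resolvents of $\Aa$ and $\Aa_0$ have norm at most one for $|z-R|\le2$, and
\[
H_{ij}-H^0_{ij}=\chi^{-1}\ell_i(z-\Aa)^{-1}\big[(\wh\Gg^{-1}-I)+\Aa_1(z-\Aa_0)^{-1}\big]\varphi_j .
\]
We have $\|\ell_i\|/\chi\lesssim N^{-1/2}$, $\|\varphi_j\|=N^{1/2}$ and $\int\varphi_j\varphi_j^\dagger\,d\mu(y)=I$ on $\Ff_N$. Averaging over $y$ and using Cauchy's formula on $|z-R|=2$, we obtain
\[
\int\sup_D\|\bm H-\bm H^0\|\,d\mu(y)\lesssim\|\wh\Gg^{-1}-I\|+N^{-1/2}\|\Aa_1\|_F .
\]
This tends to zero in probability by Lemma~\ref{bernstein} and \eqref{A1bounds}. On $D$, the matrix $\bm H^0$ is bounded and its determinant is bounded away from zero. So $\sup_D|\Phi-\Phi^0|\to0$ in probability.

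\emph{Step 4: counting.} Fix a finite set $G\subset[1,2]$. By Steps 1 and 3 and Lemma~\ref{omitted}, with probability tending to one at most two of the operators $\wh\Ll_\gamma$, $\gamma\in G$, are stable. Hence
\[
\sum_{\gamma\in G}\PP[\wh\Ll_\gamma\text{ is stable}]\le2+o(1).
\]
By Lemma~\ref{undetectable}, each summand equals $\PP[\wh\Ll\text{ is stable}]+o(1)$. Therefore $\limsup\PP[\wh\Ll\text{ is stable}]\le2/|G|$. The constant $c_*$ does not depend on $G$, so we may let $|G|\to\infty$.
\end{proof}

Theorems~\ref{joint} and \ref{unstable}, together with \eqref{S}, give the threshold.

\begin{corollary}[Threshold for spectral convergence]
Let $d\ge3$. There are constants $0<c<C$, depending only on $d,b,\sigma$, such that the following holds under Assumption~\ref{A1}.
\begin{enumerate}[label=(\alph*)]\setlength{\itemsep}{0ex}
\item If $T\ge CN^{1-2/d}\log N$, then the eigenvalues, the spectral projections and the semigroup of $\wh\Ll$ converge to those of $\Ll$ in the sense of Theorem~\ref{joint}.
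\item If $T\le cN^{1-2/d}\log N$, then with probability tending to one $\wh\Ll$ has an eigenvalue with real part at least $K^2$, and hence $\|e^{t\wh\Ll}\|\ge e^{tK^2}$ for all $t>0$.
\end{enumerate}
For $d=2$, the conclusion of (a) holds if $T\ge C\log^2N$, and that of (b) holds if $T\le c\log N$.
\end{corollary}

\section{Conclusion}\label{conclusion}

For diffusions with known additive noise on a torus, sampled uniformly and approximated by Fourier modes, gEDMD with Kramers--Moyal data has two different data requirements. The estimated generator converges on fixed observables if and only if $T\gg N$. In dimension $d\ge3$, its spectrum and its predictions are already correct at $T$ of order $N^{1-2/d}\log N$, and below this order it is unstable. A large operator error is therefore no evidence that the computed time scales are wrong.

Two questions remain open. For $d=2$, our upper and lower bounds differ by a factor $\log N$. Furthermore, Lemmas~\ref{ward} and \ref{symmetry} rely on exact translation and reflection symmetry. The proof does not cover state-dependent diffusion matrices, non-uniform sampling or other dictionaries, and we do not know whether the threshold is the same in those cases.

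\appendix

\section{Concentration inequalities}

Part (a) of the following theorem is \cite[Theorems 4.1.1 and 6.1.1]. Part (b) is \cite[Theorem 4.2]{PMT}.

\begin{theorem}\label{tools}
All matrices below are Hermitian and of size $n\times n$.
\begin{enumerate}[label=(\alph*)]
\item Let $\bm Y_m$ be independent and centred, with $\|\bm Y_m\|\le L$ and $\|\sum_m\E\bm Y_m^2\|\le\nu$. Then, for $r>0$,
\[
\PP\Big[\Big\|\sum_m\bm Y_m\Big\|\ge r\Big]\le2n\exp\Big(\frac{-r^2/2}{\nu+Lr/3}\Big).
\]
If instead of being bounded the $\bm Y_m$ are fixed matrices multiplied by independent standard Gaussian variables, the inequality holds with $L=0$.
\item Let $\bm X$ be a bounded, centred function of independent variables $Z_1,\dots,Z_M$. Let $\bm X^{(m)}$ be its value when $Z_m$ is replaced by an independent copy, and put $\bm V=\frac12\sum_m\E'(\bm X^{(m)}-\bm X)^2$. Then, for every integer $p\ge1$,
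\[
\E\tr\bm X^{2p}\le(4p-2)^p\,\E\tr\bm V^p .
\]
\end{enumerate}
\end{theorem}

In Section~\ref{noise}, the increments of $\bm F$ are controlled only where $\bm F$ is small. A smooth cut-off adapts part (b) to this situation.

\begin{lemma}[Concentration under a local variance bound]\label{gap}
Let $\bm F$ be a function of independent variables $Z_1,\dots,Z_M$, defined on a measurable set, with $\|\bm F\|:=\infty$ outside that set. Suppose that its values are Hermitian $n\times n$ matrices, $n\ge3$, with spectrum symmetric about zero. Let $p\ge\log n$ be an integer, let $\nu>0$, and suppose that $s:=34\sqrt{p\nu}\le1$. Assume the following.
\begin{enumerate}[label=(\roman*)]\setlength{\itemsep}{0ex}
\item Wherever $\|\bm F\|\le5s$, the change $\bm\Delta_m$ of $\bm F$ under any replacement of $Z_m$ is defined, $\|\bm\Delta_m\|\le\nu$, and $\sum_m\E'\bm\Delta_m^2\preceq\nu I$.
\item $\E[\phi\bm F]=0$ for every bounded measurable function $\phi$ of the eigenvalues of $\bm F$ that vanishes when $\|\bm F\|>4s$.
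\end{enumerate}
Then
\[
\PP[s\le\|\bm F\|\le2s]\le ne^{-p},\qquad\E\big[\bm 1_{\{\|\bm F\|\le2s\}}\bm F^2\big]\preceq101\,\nu I .
\]
\end{lemma}

\begin{proof}
Put $\beta=(\log n)/s$ and $\Theta=\beta^{-1}\log\tr e^{\beta\bm F}$, with $\Theta=\infty$ where $\bm F$ is undefined. By the symmetry of the spectrum, $\|\bm F\|\le\Theta\le\|\bm F\|+s$. Note also that $\nu\le s$ and $\beta\nu\le1$. Let $\phi$ equal $1$ for $\Theta\le3s$, equal $0$ for $\Theta\ge4s$, and be affine in $\Theta$ in between. The matrix $\bm X=\phi\bm F$ is bounded, it is centred by (ii), and it equals $\bm F$ when $\|\bm F\|\le2s$. We claim that $\bm V\preceq101\,\nu I$ everywhere.

Suppose first that $\|\bm F\|>5s$, so that $\bm X=0$. If $\bm X^{(m)}\ne0$, then $\|\bm F^{(m)}\|<4s$. Applying (i) at the modified point would give $\|\bm F\|\le4s+\nu\le5s$, a contradiction. So $\bm V=0$ in this case.

Suppose next that $\|\bm F\|\le5s$, and put $\varrho=e^{\beta\bm F}/\tr e^{\beta\bm F}$. The convexity of $\Theta$ in $\bm F$ and the Golden--Thompson inequality give
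\[
\tr(\varrho\bm\Delta_m)\le\Theta^{(m)}-\Theta\le\beta^{-1}\log\tr\big(\varrho e^{\beta\bm\Delta_m}\big)\le2\tr(\varrho|\bm\Delta_m|).
\]
The last step uses $e^x\le1+2|x|$ for $|x|\le1$. Hence $(\Theta^{(m)}-\Theta)^2\le4\tr(\varrho\bm\Delta_m^2)$. We have
\[
\bm X^{(m)}-\bm X=\phi^{(m)}\bm\Delta_m+(\phi^{(m)}-\phi)\bm F,\qquad|\phi^{(m)}-\phi|\le|\Theta^{(m)}-\Theta|/s,
\]
and therefore
\[
(\bm X^{(m)}-\bm X)^2\preceq2\bm\Delta_m^2+200\tr(\varrho\bm\Delta_m^2)\,I .
\]
Averaging, summing over $m$ and using (i) proves the claim.

By Theorem~\ref{tools}(b) and Markov's inequality,
\[
\PP[\|\bm X\|\ge s]\le n\,(404\,p\nu/s^2)^p\le ne^{-p}.
\]
For a fixed vector $w$, the scalar Efron--Stein inequality applied to the coordinates of $\bm Xw$ gives $\E|\bm Xw|^2\le\E[w^\dagger\bm Vw]\le101\,\nu|w|^2$. Both assertions follow, since $\bm X=\bm F$ when $\|\bm F\|\le2s$.
\end{proof}

\end{document}
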